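\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\sech}{sech}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\rr}{\mathbf{r}}
\newcommand{\dl}{\boldsymbol{\delta}}

\title{Short Proofs and Necessary Corrections\\ for the Second-Moment Bound in Domain Adaptation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A common way to transfer a classifier from a \textit{source} domain to a \textit{target} domain is to match the second moments of the two distributions. Jiang \emph{et al.} support this practice with a bound on the difference between the source and target losses of a linear classifier. In this paper, we show that their bound is false as printed, for two independent reasons, so it has no proof at that strength. We then give a short, self-contained proof of a corrected bound. It keeps all the original constants and adds a gradient term and a higher-order remainder, neither of which can be omitted in general. A second argument needs no Gr\"uss-type inequality and removes the remainder under a curvature condition. For the logistic loss on a centered box, it shows that the printed inequality holds for every classifier if and only if the gradient term vanishes. Finally, we prove their other theorem, on the contraction achieved by one feature learning layer, at full strength in a few lines.
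\end{abstract}

\section{Introduction}
A classifier is often trained on labeled samples from one distribution and then used on another, for which labels are scarce. Domain adaptation asks when the first distribution (the \textit{source}) is a reliable guide to the second (the \textit{target}), and how the features can be changed to make it one.

Several algorithms do this with second-order statistics. Correlation alignment (CORAL)~\cite{Sun} maps the source covariance to the target covariance. In~\cite{Jiang}, Jiang \emph{et al.} proposed FLAMM, a stack of linear layers, each of which balances reconstruction error against the difference of second moments.

These statistics also appear in the theory. In~\cite{Mansour}, the discrepancy of linear predictors under the squared loss was expressed through the difference of second moments. The main theorem of~\cite{Jiang} claims a related bound for general smooth losses. Its constant $C$ is the one in Pachpatte's multidimensional version~\cite{Pachpatte} of the Gr\"uss inequality~\cite{Gruss}. In~\cite{Hemati}, a Taylor expansion at a common minimizer was used to bound a transfer measure by the difference of Hessians, up to a remainder. In~\cite{Chen}, the common minimizer was replaced by a gradient term. The last two bounds involve derivatives of the risks rather than the unweighted second moments.

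In this paper, we look for a simple proof of the main theorem of~\cite{Jiang}. The literal statement cannot be proved, as Section~\ref{sec:counter} shows. We prove instead a corrected statement with the same constants (Theorem~\ref{thm:main}) and a version without remainder (Theorem~\ref{thm:global}). From these arguments we recover the printed inequality locally (Corollary~\ref{cor:local}) and, for the logistic loss on a centered box, globally (Corollary~\ref{cor:logistic}), under a condition that is also necessary. Theorem~\ref{thm:layer} contains Theorem~2 of~\cite{Jiang}, which needs no correction. No lemma of~\cite{Jiang} is used.

\section{Theoretic Analysis and Short Proofs}
\subsection{Notations and Background}
The densities $p_S$ and $p_T$ are defined on the box $R=\prod_{i=1}^d(a_i,b_i)$. We write $q=p_S-p_T$ and $E_{S-T}[t]=\int_R tq$, so the difference of second moments is $\Delta=E_{S-T}[\x\x^T]$. The box $R'=R\times R$ has points $\y=(\x,\z)$ and volume $M=\prod_i(b_i-a_i)^2$. A bar over a function denotes its uniform average over its domain.

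A reference classifier $\w^*$ gives $\x$ the label $y^*=\sgn(\x^T\w^*)$, with $\sgn 0=1$. The loss of a score $s$ against this label is $l_\x(s)=\phi(y^*s)$. For example, the logistic loss has $\phi(s)=\log(1+e^{-s})$. We put
\[
F(\w)=E_{S-T}[l_\x(\x^T\w)],\qquad \g=\nabla F(\w^*),\qquad \dl=\w-\w^*,\qquad c(\x)=l''_\x(\x^T\w^*).
\]
The constants of~\cite{Jiang} are\footnote{We fix two evident misprints: $E_i$ is an integral over $\rr$, and the second factor of $u$ uses the label of $\z$.}
\begin{gather*}
u(\y)=c(\x)c(\z),\qquad v(\y)=q(\x)q(\z)(\x^T\z)^2,\qquad G=\int_Rc,\qquad E_i(\y)=\int_{R'}|y_i-r_i|\,d\rr,\\
C=\frac1{2M}\int_{R'}\big(|v|\rho_u+|u|\rho_v\big),\qquad\text{where}\quad \rho_f(\y)=\frac1M\sum_{i=1}^{2d}\|D_if\|_\infty E_i(\y).
\end{gather*}
Note that $G^2/M=\bar c^{\,2}=\bar u$. Theorem~1 of~\cite{Jiang} asserts that, for every $\w$,
\begin{equation}\label{eq:printed}
|F(\w)|\le|F(\w^*)|+\frac12\|\dl\|^2B,\qquad\text{where}\quad B=\sqrt{CM+\frac{G^2}{M}\|\Delta\|_F^2}.
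\end{equation}

\subsection{Analysis of the Loss Gap for Linear Classifiers}
\paragraph{Assumption.} All samples satisfy $\|\x\|\le\alpha$, and $\phi$ is twice continuously differentiable. The norms $\|D_iu\|_\infty$ and $\|D_iv\|_\infty$ of the partial derivatives are finite. They may be read as Lipschitz constants in the $i$th coordinate. We also take $q$ to be continuous, although Theorem~\ref{thm:main} does not need this. Since $\int q=0$, there is then a point $\x_0\in R$ with $q(\x_0)=0$.

\medskip
For a bounded measurable weight $k$ on $R$, let $H_k=E_{S-T}[k(\x)\x\x^T]$. Since $\tr(\x\x^T\z\z^T)=(\x^T\z)^2$, we have
\begin{equation}\label{eq:norm}
\|H_k\|_F^2=\int_{R'}k(\x)k(\z)v(\y)\,d\y .
\end{equation}
Taylor's formula, applied to each $l_\x$, gives $F(\w)=F(\w^*)+\g^T\dl+\frac12\dl^TH_\kappa\dl$ with the weight
\[
\kappa(\x)=2\int_0^1(1-s)\,l''_\x(\x^T\w^*+s\,\x^T\dl)\,ds .
\]
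Hence
\begin{equation}\label{eq:taylor}
|F(\w)|\le|F(\w^*)|+|\g^T\dl|+\frac12\|\dl\|^2\|H_\kappa\|_F ,
\end{equation}
and it remains to bound $\|H_\kappa\|_F$. Let
\[
\omega(t)=\sup\big\{|l''_\x(\x^T\w^*+s)-c(\x)|:\ \x\in R,\ |s|\le t\big\}.
\]
As $\phi''$ is uniformly continuous on bounded sets, $\omega(t)\to0$ when $t\to0$. For a quadratic loss, $\omega=0$.

\begin{theorem}\label{thm:main}
For every $\w$,
\[
|F(\w)|\le|F(\w^*)|+\frac12\|\dl\|^2\sqrt{CM+\frac{G^2}{M}\|\Delta\|_F^2}\;+|\g^T\dl|+\alpha^2\|\dl\|^2\,\omega(\alpha\|\dl\|).
\]
\end{theorem}
\noindent\textbf{Proof:}
For $f\in\{u,v\}$, changing one coordinate at a time gives
\begin{equation}\label{eq:lip}
|f(\y)-f(\rr)|\le\sum_{i=1}^{2d}\|D_if\|_\infty|y_i-r_i| .
\end{equation}
Averaging over $\rr$ yields $|f-\bar f|\le\rho_f$. By~\eqref{eq:norm} with $k=c$ and $k=1$,
\begin{equation}\label{eq:cov}
\|H_c\|_F^2-\frac{G^2}{M}\|\Delta\|_F^2=\int_{R'}uv-M\bar u\bar v=\frac12\int_{R'}\big(v(u-\bar u)+u(v-\bar v)\big)\le CM .
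\end{equation}
Thus $\|H_c\|_F\le B$. On the samples $|\kappa-c|\le\omega(\alpha\|\dl\|)$, and $\int|q|\le2$, so
\begin{equation}\label{eq:pert}
\|H_\kappa\|_F\le\|H_c\|_F+2\alpha^2\omega(\alpha\|\dl\|).
\end{equation}
Substituting into~\eqref{eq:taylor} proves the theorem.
\hfill$\Box$

\medskip
Near $\w^*$ the remainder can be dropped, because~\eqref{eq:cov} is strict outside trivial cases.

\begin{corollary}\label{cor:local}
If $\g\ne0$, then~\eqref{eq:printed} fails at points arbitrarily close to $\w^*$. If $\g=0$ and $c\not\equiv0$, then~\eqref{eq:printed} holds on a neighborhood of $\w^*$.
\end{corollary}
\noindent\textbf{Proof:}
Let $\g\ne0$, and take $\dl=t\sgn(F(\w^*))\,\g$. Then $|F(\w)|\ge|F(\w^*)|+t\|\g\|^2-O(t^2)$, which violates~\eqref{eq:printed} for small $t>0$.

Let $\g=0$. If $\|H_c\|_F<B$, the claim follows from~\eqref{eq:taylor} and~\eqref{eq:pert}. Otherwise~\eqref{eq:cov} is an equality. As $u$ is continuous and not identically zero, $|v(\y)-\bar v|=\rho_v(\y)$ at some $\y$. By continuity, \eqref{eq:lip} is then an equality for $f=v$, this $\y$ and all $\rr$. For $\rr=(\x_0,\z)$ its left side does not depend on $\z$, so $\|D_iv\|_\infty=0$ for $i>d$. Therefore $q(\x)^2\|\x\|^4=v(\x,\x)=v(\x,\x_0)=0$ for all $\x$, and $F\equiv0$.
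\hfill$\Box$

\subsection{Bounds without a Remainder}
For convex losses we can bypass both~\eqref{eq:cov} and~\eqref{eq:pert}. The reason is that $C$ is large enough to control
\[
N=\Big(\int_{R'}|v|\Big)^{1/2}\ \ge\ \|\Delta\|_F .
\]
For $f\in\{u,v\}$, write $K_f=\frac12\sum_{i=1}^d(b_i-a_i)\|D_if\|_\infty$. We need one lemma.

\begin{lemma}\label{lem:C}
We have $2CM\ge(K_u+\bar c^{\,2})N^2$, and $K_u\ge c(\z)(c(\z)-\bar c)$ for all $\z\in R$.
\end{lemma}
\noindent\textbf{Proof:}
In an interval of length $L$, the mean distance from a fixed point to a uniform point lies between $L/4$ and $L/2$. Since $u$ and $v$ are symmetric in $\x$ and $\z$, the lower bound gives $\rho_f\ge K_f$. By the upper bound and~\eqref{eq:lip}, the average of $|f(\x',\z)-f(\x,\z)|$ over $\x$ is at most $K_f$, for any $\x',\z\in R$.

Taking $f=u$ and $\x'=\z$ proves the second claim. Taking $f=v$ and $\x'=\x_0$, and averaging over $\z$, gives $K_v\ge N^2/M$. Since $\int|u|\ge M\bar c^{\,2}$, the first claim follows from the definition of $C$.
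\hfill$\Box$

\begin{theorem}\label{thm:global}
Suppose that $0\le\phi''\le\beta$ and $\sup_Rc=\beta$. Then, for every $\w$,
\[
|F(\w)|\le|F(\w^*)|+|\g^T\dl|+\frac12\|\dl\|^2\sqrt{CM+\frac34\beta^2\|\Delta\|_F^2}.
\]
\end{theorem}
\noindent\textbf{Proof:}
Write $H_\kappa=H_{\kappa-\beta/2}+\frac\beta2\Delta$. Since $|\kappa-\beta/2|\le\beta/2$, identity~\eqref{eq:norm} gives
\begin{equation}\label{eq:center}
\|H_\kappa\|_F^2\le\frac{\beta^2}{4}\big(N+\|\Delta\|_F\big)^2 .
\end{equation}
The right side is at most $\frac38\beta^2N^2+\frac34\beta^2\|\Delta\|_F^2$, the difference being $\frac18\beta^2(N-2\|\Delta\|_F)^2$. By Lemma~\ref{lem:C}, $CM\ge\frac12(\beta^2-\beta\bar c+\bar c^{\,2})N^2\ge\frac38\beta^2N^2$. Now apply~\eqref{eq:taylor}.
\hfill$\Box$

\medskip
For the logistic loss, the hypothesis holds with $\beta=1/4$ whenever the decision boundary of $\w^*$ meets the closure of $R$. If the boundary passes through the center of $R$, as it does for any box centered at the origin, a calculation restores the printed coefficient $G^2/M$.

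\begin{corollary}\label{cor:logistic}
Let $\phi$ be the logistic loss, and let $\x^T\w^*$ vanish at the center of $R$. Then, for every $\w$,
\[
|F(\w)|\le|F(\w^*)|+|\g^T\dl|+\frac12\|\dl\|^2B .
\]
In particular, \eqref{eq:printed} holds for all $\w$ if and only if $\g=0$.
\end{corollary}
\noindent\textbf{Proof:}
Put $\beta=1/4$, $\theta=\bar c/\beta$ and $\sigma=K_u/(2\beta^2)$. Lemma~\ref{lem:C} and~\eqref{eq:center} give
\[
B^2\ge\beta^2\big((\sigma+\tfrac12\theta^2)N^2+\theta^2\|\Delta\|_F^2\big),\qquad
\|H_\kappa\|_F^2\le\tfrac12\beta^2\big(N^2+\|\Delta\|_F^2\big).
\]
Both right sides are affine in $\|\Delta\|_F^2\in[0,N^2]$. Comparing them at the endpoints, we obtain $\|H_\kappa\|_F\le B$ provided that
\begin{equation}\label{eq:ends}
\sigma+\tfrac12\theta^2\ge\tfrac12\qquad\text{and}\qquad\sigma+\tfrac32\theta^2\ge1 .
\end{equation}
If $\w^*=0$, then $\theta=1$ and both hold. Otherwise $c=\beta\sech^2m$, where $m=\x^T\w^*/2$ ranges over $(-\tau,\tau)$ with $\tau=\frac14\sum_i(b_i-a_i)|w_i^*|$. Hence $\sigma=\mu\tau/2$, where $\mu=\max_{[0,\tau]}|(\sech^2)'|$. For uniform $\x$, the variable $m$ is a sum of independent centered uniform variables, so its density is even and nonincreasing on $[0,\tau]$. Two nonincreasing functions on an interval have nonnegative covariance, so
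\[
\theta\ge\frac1\tau\int_0^\tau\sech^2m\,dm=\frac{\tanh\tau}{\tau}.
\]
From $\sech^2m\ge1-\mu m$ on $[0,\tau]$ we get $\sigma\ge1-\theta$. This proves the first inequality in~\eqref{eq:ends}, and also the second when $\theta\ge2/3$.

From $\sinh\tau\ge\tau$ we get $\theta^2\ge1/(1+\tau^2)$. If $\theta<2/3$, then $\tau>1$, and evaluating $(\sech^2)'$ where $\tanh m=1/2$ gives $\mu\ge3/4$. Therefore
\[
\sigma+\frac32\theta^2-1\ge\frac{3\tau}{8}+\frac{3}{2(1+\tau^2)}-1=\frac{3\tau(\tau-\frac53)^2+2(\tau-\frac43)^2+\frac49}{8(1+\tau^2)}>0 .
\]
The bound now follows from~\eqref{eq:taylor}, and the necessity of $\g=0$ from Corollary~\ref{cor:local}.
\hfill$\Box$

\subsection{Analysis of One Feature Learning Layer}
Let $X\in\mathbb R^{d\times n}$ be the data matrix, and let $\Delta M$ be the difference of the empirical second moments. Put $A=XX^T$, and let $\Lambda$ be the diagonal part of $A$, assumed positive definite. A layer of FLAMM replaces $X$ by $P^TX$, where $P$ minimizes
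\[
\|X^T-X^TP\|_F^2+\gamma_1\tr(P^T\Lambda P)+\gamma_2\tr\big(P^T(\Delta M)^2P\big).
\]
Theorem~2 of~\cite{Jiang} is the case $\gamma_2=0$ of the following result.

\begin{theorem}\label{thm:layer}
If $\gamma_1\ge(\lambda_{\max}(A)-\lambda_{\min}(A))/\lambda_{\min}(\Lambda)$ and $\gamma_2\ge0$, then $\|P^T\Delta M\,P\|_F\le\|\Delta M\|_F$.
\end{theorem}
\noindent\textbf{Proof:}
The normal equation is $QP=A$, where $Q=A+\gamma_1\Lambda+\gamma_2(\Delta M)^2$. The hypothesis gives $Q\succeq\lambda_{\max}(A)I\succ0$, so $\|P\|_2\le\|Q^{-1}\|_2\|A\|_2\le1$. Multiplying a matrix on the left by $P^T$ therefore lengthens no column, and multiplying it on the right by $P$ lengthens no row.
\hfill$\Box$

\section{Counterexamples}\label{sec:counter}
\subsection{Two Pairs of Domains}
Both examples use the logistic loss and smooth densities, and $B$ is finite in both. The true labels are those given by $\w^*$. Thus $\w^*$ has zero error on both domains, and the low-risk assumption of~\cite{Jiang} holds.

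\paragraph{The gradient term is needed.} Let $R=(-1,1)$, $p_S(x)=3x^2/2$, $p_T(x)=1/2$ and $w^*=1$. Then $F(w)=\int_0^1\phi(wx)(3x^2-1)\,dx$. The function $h(x)=x/(1+e^x)$ is strictly increasing on $[0,1]$, and $3x^2-1$ has integral zero there. Hence
\[
F'(1)=-\int_0^1\big(h(x)-h(1/\sqrt3)\big)(3x^2-1)\,dx<0 .
\]
By Corollary~\ref{cor:local}, inequality~\eqref{eq:printed} fails. The same argument applies with any finite constant in place of $B$.

\paragraph{The gradient term is not enough.} Let $R=(1,2)\times(-1,1)$. Let $\psi$ be $\phi$ minus its orthogonal projection in $L^2(-1,1)$ onto the polynomials of degree at most two. Since $\phi$ is not a polynomial, $\psi\neq0$. Fix $\varepsilon>0$ with $\varepsilon|\psi|<1/2$ on $[-1,1]$, and for $t\ge1$ set
\[
p_S(\x)=\tfrac12+\varepsilon\psi(x_2),\qquad p_T(\x)=\tfrac12,\qquad \w^*=(t,0)^T,\qquad \w=(0,1)^T .
\]
Here $y^*=1$ throughout $R$. Integrating first in $x_2$ gives $F(\w^*)=0$, $\g=0$ and $\Delta=0$. The left side of~\eqref{eq:printed} is $F(\w)=\varepsilon\int_{-1}^1\psi^2$, a positive number independent of $t$.

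On the other hand, $|\phi'''(s)|\le\phi''(s)\le e^{-s}$, so $|u|\le e^{-2t}$ and $\|D_iu\|_\infty\le te^{-2t}$. Since $v$ does not depend on $t$, we get $C=O(te^{-2t})$. The right side of~\eqref{eq:printed} is therefore $O(t^{5/2}e^{-t})$, and the inequality fails for large $t$. So neither the remainder in Theorem~\ref{thm:main} nor the condition $\sup_Rc=\beta$ in Theorem~\ref{thm:global} can simply be deleted.

\subsection{Comparison and Analysis}
The proof of~\eqref{eq:printed} is deferred in~\cite{Jiang} to a supplement that we have not seen, so we cannot compare with it line by line. The constants suggest a quadratic approximation followed by Pachpatte's inequality. Step~\eqref{eq:cov} is the case of that inequality needed here, proved directly, and its averaging idea is Pachpatte's~\cite{Pachpatte}. Expanding a loss gap as in~\eqref{eq:taylor} is standard, as in~\cite{Hemati,Chen}.

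The proof of Theorem~\ref{thm:global} takes a different route. It uses only the range of the curvature, so there is no covariance to estimate and no remainder to control. Subtracting the midpoint of a range is a classical device for bounded functions, and the additional ingredient is Lemma~\ref{lem:C}. The proof of Theorem~\ref{thm:layer} replaces the four lemmas and the rescaling argument of~\cite{Jiang} by one operator norm estimate.

Our analysis also affects how the bound should be read. Under the hypothesis of Theorem~\ref{thm:global}, its proof gives $\|H_\kappa\|_F\le\beta N\le\sqrt{8CM/3}$. Thus $C$ alone controls the quadratic term up to a constant factor. It depends on $p_S-p_T$, and matching second moments need not make it small.

\section{Conclusions}
In this paper, the second-moment bound of~\cite{Jiang} was shown to be false as printed, and a corrected bound with the same constants was proved by elementary means. The printed inequality requires the source and target risks to have equal gradients at $\w^*$. Under that condition it holds near $\w^*$ whenever $c\not\equiv0$, and everywhere for the logistic loss on a centered box. The contraction theorem for one layer was proved at full strength and extended to $\gamma_2>0$. We have not determined whether Corollary~\ref{cor:logistic} extends to every box that meets the decision boundary.

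\end{document}
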